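\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Cu}{C_{\mathrm u}}
\newcommand{\Cd}{C_{\mathrm d}}
\newcommand{\bCu}{\bar C_{\mathrm u}}
\newcommand{\bCd}{\bar C_{\mathrm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Communication Cost of Order-Optimal Cumulative Regret in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
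How many bits must $M$ clients exchange with a server to minimize a smooth, strongly convex function of $d$ variables with order-optimal cumulative regret over $T$ steps? Salgia, Gabay, Zhao and Cohen used $\cO(d\log(MT))$ bits per client and conjectured that this order cannot be reduced. We show that in their model, for long horizons, the optimal cost is $\Theta(d+\log T)$ on the uplink and $\Theta(d\log M+\log T)$ on the downlink. This uses the freedom to choose when to transmit. If timing may not carry information, the optimal costs are $\Theta(d\log T\cdot\min\{1,(\log T)/M\})$ and $\Theta(d\log T)$. Our algorithm also has smaller regret: the coefficient of $\log T$ is optimal up to an absolute constant and does not depend on the condition number or the confidence level.
\end{abstract}

\section{Introduction}

This paper concerns first-order stochastic optimization by $M$ clients that share an unknown objective on $\R^d$ and communicate through a server. Each client makes $T$ queries and receives a noisy gradient for each.

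Learning efficiency is measured by cumulative regret, the sum of the sub-optimality gaps of all $MT$ queries. Clients that never communicate can attain regret $\cO(M\log T)$. Cooperation lowers this to order $M+\log T$, but only if the clients are kept informed throughout the horizon.

Communication efficiency is measured by the total number of bits transmitted. To our knowledge, the best result under these two measures is the CEAL algorithm of Salgia, Gabay, Zhao and Cohen~\cite{CEAL}. They state a regret of $\cO(\log(MT)\log(M/\delta))$ with probability $1-\delta$, using $\cO(d\log(MT))$ bits on each uplink and on the downlink. They conjecture that this cost is minimal and leave lower bounds open. The conjecture is phrased for sublinear regret. Since that needs no communication, we read it as a statement about order-optimal regret.

\subsection{Main Results}

We propose Participation-Adjusted Communication-Efficient learning (PACE) and prove matching lower bounds. Let $\alpha$ be the strong convexity parameter, $\kappa$ the condition number and $\sigma$ the noise level.

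\emph{Regret.} With full participation and probability $1-\delta$, the regret of PACE is
\[
\cO\Big(\frac{\sigma^2}{\alpha}\log T\Big)+\cO\Big(M+\frac Md\log\frac1\delta\Big).
\]
The first constant is absolute, and the second term does not depend on $T$. In the analysis of CEAL, $\log T$ is multiplied by both $\kappa$ and $\log(M/\delta)$. The order $M+\log T$ is optimal. In particular, the first queries alone cost $\Omega(M)$, so this term must also be added to the bound of~\cite{CEAL} when $M$ grows.

\emph{Communication.} The model of~\cite{CEAL} lets a sender choose when to transmit and charges nothing for silence. We treat both this model and the restricted class of \emph{scheduled} protocols, in which the time of a message conveys nothing. Table~\ref{tab} gives the results.

\begin{table}[h]
\centering
\caption{Bits needed for order-optimal regret, with the function and noise parameters fixed.}
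\label{tab}
\begin{tabular}{lcc}
\toprule
& Uplink, per client & Downlink\\
\midrule
CEAL~\cite{CEAL} & $\cO(d\log(MT))$ & $\cO(d\log(MT))$\\
Optimum, scheduled protocols & $\Theta\big(d\log T\cdot\min\{1,\frac{\log T}{M}\}\big)$ & $\Theta(d\log T)$\\
Optimum, all protocols, long horizon & $\Theta(d+\log T)$ & $\Theta(d\log M+\log T)$\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds require $M$ and $T$ to exceed a constant, since otherwise no communication is needed. A long horizon means $\log T\ge cM\log(2d)$ for a suitable constant $c$. The uplink bound $\cO(d+\log T)$ also holds for every $M$ once $\log T\ge\log^2(2d)$.

The conjecture is therefore false in the model where it was posed: the product of $d$ and $\log T$ can be replaced by their sum. For scheduled protocols it is true when $M=\cO(\log T)$, and it fails on the uplink for larger $M$. PACE also lowers the factor $\kappa$ hidden in the communication bound of CEAL to $\sqrt\kappa\log(2\kappa)$. Unlike CEAL, it uses the values of $\alpha$ and $T$.

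\subsection{Related Work}

For distributed linear bandits, Salgia and Zhao~\cite{SZ} give lower bounds of $\Omega(d\log T)$ uplink and $\Omega(d\log(MT))$ downlink bits. Their feedback model and regret scale differ from ours. Yang, Li and Zhang~\cite{YLZ} obtain optimal regret for adversarial losses with a compressed message at every step, so their total cost is linear in $T$. The bounds in~\cite{SPCZ,Kim} concern the accuracy of a single final point, as do those for distributed mean estimation~\cite{BGMNW,BHO,BO}. They do not determine how often information must be refreshed.

The components of PACE are known. Its update is a form of accelerated stochastic approximation with staged accuracy~\cite{GL}. Stochastic rounding with Elias coding comes from~\cite{QSGD}, and quantization of differences appears in~\cite{DIANA,SZ}. That a shared clock can save a logarithmic factor in bits is classical~\cite{OS,IW,DFO}. What we add is a schedule of participation that combines with this saving to give an additive cost.

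Our uplink converse builds on the van Trees inequality~\cite{GiL}, the Fisher information bounds of~\cite{BHO,BO}, and the reduction from quadratics to mean estimation (see, e.g.,~\cite{Kim}). The new steps show that a bit is useful at only a constant number of time scales, and bound the information carried by silence. The downlink converse adapts the redundancy argument of universal coding~\cite{Ris,MF}.

\section{Problem Formulation}

We use the setting of~\cite{CEAL}. The function $f:\R^d\to\R$ is $\alpha$-strongly convex and $\beta$-smooth, and $\kappa=\beta/\alpha$. Its minimizer over a compact convex set $\cX$ is $x^*$, which may lie on the boundary, and $f^*=f(x^*)$. A point $x_0\in\cX$ with $\|\nabla f(x_0)\|\le G$ is given. The values $\alpha,\beta,\sigma,G$ and $T\ge2$ are known.

Call a random vector $\xi$ \emph{$\sigma^2$-sub-Gaussian} if $\E e^{\ip{c}{\xi}}\le e^{\sigma^2\|c\|^2/(2d)}$ for all $c\in\R^d$. At time $t$, client $m$ queries $x_t^m\in\cX$ and observes $\nabla f(x_t^m)+\xi_t^m$, where the $\xi_t^m$ are i.i.d.\ and $\sigma^2$-sub-Gaussian. The regret is
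\[
R(T)=\sum_{m=1}^M\sum_{t=1}^T\big(f(x_t^m)-f^*\big).
\]

After each instant, every client uploads a binary string, and the server then broadcasts one. Any of these strings may be empty. The uplink cost $\Cu$ is the total length of all uploads divided by $M$. The downlink cost $\Cd$ is the total length of the broadcasts. As in~\cite{CEAL}, one channel use must accommodate one quantized vector, and Theorem~\ref{thm:comm} bounds the capacity this takes. Our lower bounds allow unlimited capacity and shared randomness.

A protocol is \emph{scheduled} if every string is taken from a prefix-free set determined by the earlier broadcasts and the shared randomness. The set containing only the empty string is allowed and represents an idle slot. The schedule may thus be adaptive, but a sender cannot signal by choosing to be silent. CEAL becomes scheduled if its codewords are self-delimiting and its server announces each test outcome with one bit.

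Logarithms are natural unless marked. Except in the lower bounds, $\lesssim$ hides absolute constants only.

\section{Algorithm Description}

PACE has a scheduled version, PACE-S, and a timed version, PACE-T. Both take an integer $n\in\{1,\dots,M\}$, the desired gain over learning in isolation. We first give their common structure, then the coding, and then the choice of the clients that report.

\subsection{Basic Structure of PACE}

Set
\[
\tau=\frac1{\lceil\sqrt{2\kappa}\rceil},\quad N=\frac2\tau,\quad L=\lceil\log_2T\rceil,\quad \varepsilon_j=\frac{2^{-j}G^2}{\alpha},\quad \nu_j^2=\frac{\alpha\varepsilon_j}{\tau}.
\]
There are $L$ epochs $j=0,\dots,L-1$, each of $N$ rounds. Epoch $j$ aims at a gap of order $\varepsilon_j$, for which gradient errors of size $\nu_j$ are tolerable. In this epoch $n_j$ clients report, each using batches of $b_j=\lceil\sigma^2/(n_j\nu_j^2)\rceil$ samples. Algorithm~\ref{alg} gives the steps, with $Q_\eta$ a quantizer of resolution $\eta$. Clients keep querying their current point while messages are in transit, and discard those observations. Everything stops at time $T$.

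\begin{algorithm}[h]
\caption{PACE}
\label{alg}
\begin{algorithmic}[1]
\STATE $z_0\leftarrow x_0$, $g_{-1}\leftarrow0$
\FOR{$k=0,\dots,NL-1$, with $j=\lfloor k/N\rfloor$}
\STATE All clients query $y_k=(x_k+\tau z_k)/(1+\tau)$ for $b_j$ instants
\STATE Each client $m\le n_j$ forms its sample mean $\bar g_k^m$ and uploads $q_k^m=Q_{\sqrt{n_j}\nu_j}(\bar g_k^m-g_{k-1})$
\STATE The server broadcasts $q_k=Q_{\nu_j}\big(n_j^{-1}\sum_{m\le n_j}q_k^m\big)$
\STATE All clients set $g_k=g_{k-1}+q_k$ and $v_k=(1-\tau)z_k+\tau y_k$
\STATE $z_{k+1}=\mathrm{Proj}_{\cX}(v_k-\tau g_k/\alpha)$, \ $x_{k+1}=(1-\tau)x_k+\tau z_{k+1}$
\ENDFOR
\STATE Query $y_{NL}=(x_{NL}+\tau z_{NL})/(1+\tau)$ for the remaining time
\end{algorithmic}
\end{algorithm}

\subsection{The Communication Strategy}

\noindent\textbf{Quantization.} $Q_\eta$ rounds each coordinate, independently and without bias, to an adjacent multiple of $\eta/\sqrt d$. The error has norm at most $\eta$ and, by Hoeffding's lemma, is $\eta^2/4$-sub-Gaussian.

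\noindent\textbf{Encoding.} The $i$th multiple is written as a sign bit followed by the Elias gamma code of $|i|+1$. This takes at most $2+2\log_2(1+|i|)$ bits. The code is prefix-free, and by concavity the codeword of $Q_\eta(y)$ has length
\begin{equation}\label{eq:len}
\ell\le2d+2d\log_2\big(2+\|y\|/\eta\big).
\end{equation}
PACE-S sends each codeword directly.

\noindent\textbf{Timing.} Let $F=d\lceil\log_2(2\kappa)\rceil$. A \emph{timed transmission at rate $w$} occupies $F$ frames of $2^w$ instants and one further instant. The first $\min\{\ell,Fw\}$ bits are cut into groups of $w$, the last padded with zeros. The $i$th group selects an instant of the $i$th frame, at which a single bit is sent. Any remaining bits are sent directly in the further instant. The receiver recovers the codeword, and the number of bits sent is at most
\begin{equation}\label{eq:timed}
\lceil\ell/w\rceil+(\ell-Fw)_+\le1+\frac\ell w+\frac{\ell^2}{Fw}.
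\end{equation}
Let $h=4\lceil\log_2(2F)\rceil$. In epochs $j<h$, PACE-T sends codewords directly, and we put $w_j=1$. For $j\ge h$ it uses timed transmissions at rate $w_j=\lfloor j/4\rfloor$. Each lasts $F2^{w_j}+1\le2^{j/2}$ instants.

\subsection{The Number of Reporting Clients}

PACE-S takes $n_j=n$ throughout. For PACE-T a different choice is better. Epoch $j$ contributes about $M/n_j$ to the regret and $n_j(1+d/w_j)$ to the uploads. With constant $n_j$, the terms $d/w_j$ would add up to order $d\log\log T$. Minimizing $\sum_jn_j/w_j$ for a given $\sum_j1/n_j$ leads instead to $n_j\propto\sqrt{w_j}$. Moreover, the first $L/n$ epochs, where bits are dearest, can be run with no cooperation.

Accordingly, set
\[
(j_0,h_*)=\begin{cases}(\lfloor L/n\rfloor,\,0)&\text{if }L\ge nh,\\(0,\,\min\{h,L\})&\text{otherwise,}\end{cases}
\qquad S=\sum_{j_0\le j<L}w_j^{-1/2},
\]
and
\[
n_j=1\quad(j<j_0),\qquad n_j=\big\lceil n\min\{1,S\sqrt{w_j}/L\}\big\rceil\quad(j_0\le j<L).
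\]
During the epochs $j<j_0$, each client performs a \emph{private run} of Algorithm~\ref{alg}, acting as its own server and transmitting nothing. A \emph{handover} follows. Client~1 uploads its codewords $q_0,\dots,q_{Nj_0-1}$ one at a time and the server relays them, all at rate $w_{j_0}$. Meanwhile each client queries its own $y_{Nj_0}$. All clients then reconstruct the state of client~1 and continue together. We call the run of client~1 and its joint continuation the \emph{main run}. For PACE-S we put $j_0=0$, so there is only the main run.

In both versions $n_j$ is nondecreasing and at most $n$, and
\begin{equation}\label{eq:harm}
\sum_{j<L}\frac1{n_j}\le\frac{3L}n.
\end{equation}
For PACE-T this follows from $j_0\le L/n$ and $1/n_j\le n^{-1}\big(1+L/(S\sqrt{w_j})\big)$ for $j\ge j_0$.

\section{Performance Analysis}

We bound the regret of PACE, then its communication cost, and then prove the converse. In the upper bounds we let all $NL$ rounds finish even if they pass time $T$, which can only increase the regret and the costs.

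Write $X\preceq(a,b)$ if $\E e^{(X-a)/b}\le1$, and $X\preceq\cO(a,b)$ if this holds with $(Ca,Cb)$ for an absolute constant $C$. The relation implies $\E X\le a$ and $\Pr(X>a+b\log(1/\delta))\le\delta$. It is preserved when $a$ or $b$ increases. By convexity of the exponential, $X\preceq(a,b)$ and $X'\preceq(a',b')$ imply $X+X'\preceq(a+a',b+b')$, whatever the dependence between $X$ and $X'$.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:regret}
For every $n\in\{1,\dots,M\}$ and $\delta\in(0,1)$, both versions of PACE satisfy, with probability at least $1-\delta$,
\[
R(T)\lesssim\frac{\sigma^2}{\alpha}\,\frac Mn\log T+\frac{M\sqrt\kappa\,G^2}{\alpha}+\frac{M(\sqrt\kappa\,G^2+\sigma^2)}{\alpha d}\log\frac1\delta.
\]
The first two terms bound $\E R(T)$.
\end{theorem}

Taking $n=\lceil\min\{M,\log T\}\rceil$ already gives expected regret $\cO(M+\log T)$.

\begin{proof}
For any run, define
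\[
\Phi_k=f(x_k)-f^*+\frac\alpha2\|z_k-x^*\|^2,\qquad u_k=\frac{2^{k/N}\Phi_k}{\varepsilon_0}.
\]
The next lemma controls these quantities.

\begin{lemma}\label{lem:run}
In the main run and in each private run, $f(y_k)-f^*\le4\Phi_k$ and $u_k\preceq(32,64/d)$. Moreover, $\sum_{k<Nj}u_k\preceq(34Nj,128N/d)$ for each $j\ge1$ up to the number of epochs of the run.
\end{lemma}

A round $k$ of epoch $j$ lasts at most $\sigma^2/(n_j\nu_j^2)+3\cdot2^{j/2}$ instants. Each instant costs a client at most $4\varepsilon_ju_k$. The round therefore costs it at most $12c_ju_k$, where
\[
c_j=\frac{\tau\sigma^2}{\alpha n_j}+2^{-j/2}\varepsilon_0
\]
is nonincreasing. With $c_L:=0$, summation by parts gives
\[
\sum_{k<NL}c_{\lfloor k/N\rfloor}u_k=\sum_{j=1}^L(c_{j-1}-c_j)\sum_{k<Nj}u_k\preceq\Big(34N\sum_{j<L}c_j,\ \frac{128Nc_0}d\Big).
\]
The same bound holds for a private run, where the sum stops at $Nj_0$.

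The handover lasts at most $2Nj_02^{j_0/2}$ instants. It costs a client at most $8Nj_02^{-j_0/2}\varepsilon_0u_{Nj_0}\lesssim N\varepsilon_0u_{Nj_0}$, with $u_{Nj_0}$ taken from its private run. The last line of Algorithm~\ref{alg} costs at most $4T\varepsilon_Lu_{NL}\le4\varepsilon_0u_{NL}$. Adding these terms over the clients and using~\eqref{eq:harm},
\[
R(T)\preceq\cO\Big(\frac{\sigma^2ML}{\alpha n}+MN\varepsilon_0,\ \frac Md\Big(\frac{\sigma^2}\alpha+N\varepsilon_0\Big)\Big).
\]
Since $N\varepsilon_0\lesssim\sqrt\kappa\,G^2/\alpha$, both claims follow.
\end{proof}

Lemma~\ref{lem:run} and the later lemmas are proved in the Appendix.

\subsection{Communication Cost}

\begin{theorem}\label{thm:comm}
PACE-S satisfies
\[
\E\Cu\lesssim\sqrt\kappa\,\frac nM\,FL,\qquad\E\Cd\lesssim\sqrt\kappa\,FL.
\]
PACE-T satisfies
\[
\E\Cu\lesssim\sqrt\kappa\,\frac nM\Big(L+F+\frac{Fh_*^2}L\Big),\qquad\E\Cd\lesssim\sqrt\kappa\,\big(L+F\log(2n)+Fh_*\big).
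\]
Each bound holds with probability $1-\delta$ after multiplication by $\sqrt{1+d^{-1}\log(1/\delta)}$. With probability $1-\delta$, every channel use carries $\cO\big(F+d\log(2+d^{-1}\log(ML/\delta))\big)$ bits.
\end{theorem}

For fixed $\kappa$ we have $F=\Theta(d)$ and $h_*=\cO(\log(2d))$. Also, $h_*=0$ when $T\ge(2F)^{8n}$.

\begin{proof}
We start from a bound on a single codeword.

\begin{lemma}\label{lem:msg}
For each codeword of the main run there is a random variable $V\ge1$ with $V\preceq\cO(1,1/d)$ such that the length of the codeword satisfies $\ell\lesssim F+d\log V$.
\end{lemma}

There are at most $(M+1)NL$ codewords and $\log N\lesssim F$, so a union bound gives the last assertion of the theorem.

The lemma also gives $\ell\lesssim FV^{1/4}$. By~\eqref{eq:timed}, a transmission at rate $w$ costs $\cO((1+F/w)\sqrt V)$ bits. With $w=1$ the same bound covers a direct transmission. Call $1+F/w$ the weight of the transmission. By concavity, transmissions of total weight $\Sigma$ cost $\cO(\Sigma\sqrt{\bar V})$, where the weighted mean $\bar V$ again satisfies $\bar V\preceq\cO(1,1/d)$. It remains to add up the weights, which are deterministic.

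For PACE-S they total $nNL(1+F)$ over all uplinks and $NL(1+F)$ on the downlink.

For PACE-T, recall that $w_j\ge j/8$ for $j\ge h$. Either $j_0\ge h$ and $L/j_0\le2n$, or $j_0=0$ and $L/h<n$. In both cases
\[
W:=\frac{j_0}{w_{j_0}}+\sum_{j_0\le j<L}\frac1{w_j}\lesssim h_*+\log(2n),\qquad S\lesssim h_*+\sqrt L.
\]
The downlink weight, including the handover, is $N(L+FW)$. Since $n_j\le\min\{n,\,1+nS\sqrt{w_j}/L\}$, the total uplink weight is at most
\[
N\big(nL+FW+FnS^2/L\big).
\]
If $h_*>0$ then $L\le nh_*$, so $h_*\le nh_*^2/L$. Hence $W+nS^2/L\lesssim n(1+h_*^2/L)$. Dividing by $M$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

Let $x_0=0$, and suppose that $\cX$ contains the ball of radius $r$ around $0$, where $\alpha r\le G$. We use the instances
\[
f_\theta(x)=\frac\alpha2\|x-\theta\|^2,\quad\|\theta\|\le r,\qquad\xi_t^m\sim\mathcal N\big(0,\tfrac{\sigma^2}dI\big).
\]
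Let $\bCu$ and $\bCd$ be the suprema over $\theta$ of the expected costs. Constants may now depend on $\sigma/(\alpha r)$, and on nothing else.

\begin{theorem}\label{thm:lower}
(a) For every algorithm there is a $\theta$ for which $R(T)\gtrsim\frac{\sigma^2}\alpha(M+\log T)$ with probability at least $1/2$.

There is also a constant $n_0$ with the following property. Let $n_0\le n\le\min\{M,\log T\}$ be real, and put $K=M/n$. Suppose that for every $\theta$ an algorithm has $R(T)\le\frac{\sigma^2}\alpha K\log T$ with probability at least $1/2$.

(b) If its protocol is scheduled, then
\[
\bCu\gtrsim\frac nM\,d\log T,\qquad\bCd\gtrsim d\log T.
\]

(c) For any protocol, if $M\le T$, then
\[
\bCu\gtrsim\frac nM\Big(d+\frac{\log T}{\log(2K)}\Big),\qquad\bCd\gtrsim d\log n+\frac{\log T}{\log(2K)}.
\]
\end{theorem}

\begin{proof}
Put $s^2=\sigma^2/(\alpha^2d)$. Whatever the query, an observation is equivalent to $Y_t^m=\theta-\xi_t^m/\alpha\sim\mathcal N(\theta,s^2I)$. Let $\omega$ denote all the randomness of the algorithm. With $a=r/\sqrt d$, draw $\theta$ from the density
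\[
p_0(\theta)=\prod_{i=1}^da^{-1}\cos^2\Big(\frac{\pi\theta_i}{2a}\Big)\quad\text{on }[-a,a]^d.
\]
Probabilities and expectations now include this prior. Let $t_0=\lceil18s^2/a^2\rceil$, which is a constant. Then $\E\|\nabla\log p_0\|^2=d\pi^2/a^2\le dt_0/s^2$. Define the score
\[
\psi=\nabla\log p_0(\theta)+s^{-2}\sum_{m,t}(Y_t^m-\theta).
\]
We need a form of the van Trees inequality that holds on any event of constant probability.

\begin{lemma}\label{lem:vt}
Let $\hat x$ be a function of the observations and $\omega$. Let $\cG$ be a $\sigma$-field for which $\hat x$ and $\theta$ are measurable, and put $\cI=\E\|\E[\psi\mid\cG]\|^2$. If $\Pr(\cE)\ge1/4$, then $\E[\|\hat x-\theta\|^2\1_{\cE}]\ge cd^2/\cI$ for an absolute constant $c>0$.
\end{lemma}

In (b) and (c), let $\cE$ be the event that the assumed regret bound holds. Then
\begin{equation}\label{eq:budget}
\Pr(\cE)\ge\frac12,\qquad\E[R(T)\1_\cE]\le\frac{\sigma^2}\alpha K\log T.
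\end{equation}
Since $\log T\ge n_0$, we may assume there that $T$ exceeds any given constant.

\smallskip\noindent\emph{Step 1: the uplink.} Let $J=\lfloor\log_2T\rfloor$, and let $\cT_j=\{2^j,\dots,2^{j+1}-1\}$ for $0\le j<J$. Let $\cH_j$ be generated by $\theta$, $\omega$ and all messages up to the end of $\cT_j$. For $i\le j$ define
\[
Z_i^m=\sum_{t\in\cT_i}\frac{Y_t^m-\theta}s,\qquad\mu_{ij}^m=\E[Z_i^m\mid\cH_j],\qquad U_{ij}=\sum_m\frac{\E\|\mu_{ij}^m\|^2}{d2^i}.
\]
By Jensen's inequality $U_{ij}\le M$. Let $B_{ij}$ be the expected number of bits uploaded by all clients during $\cT_i\cup\dots\cup\cT_j$.

\begin{lemma}\label{lem:up}
Given $\cH_j$, the observation sequences of different clients are independent. Moreover:
\begin{enumerate}
\item[(i)] $U_{ij}\le2B_{ij}/d$ for a scheduled protocol;
\item[(ii)] $U_{ij}\le2B_{ij}\log(4MT)/d+2$ for any protocol;
\item[(iii)] $U_{ij}\le(2+4\log(AK))B_{ij}+3n/A$ for any protocol and any $A\ge1$.
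\end{enumerate}
\end{lemma}

Each of these bounds has the form $U_{ij}\le\gamma B_{ij}+\gamma'$. Put $\mu_j^m=\sum_{i\le j}\mu_{ij}^m$ and $\bar n_j=\sum_m\E\|\mu_j^m\|^2/(d2^j)$. The Cauchy--Schwarz inequality with weights $2^{i/2}$ gives
\[
\bar n_j\le4\sum_{i\le j}2^{-(j-i)/2}U_{ij}.
\]
A bit sent during $\cT_l$ is counted in $B_{ij}$ only if $i\le l\le j$, and $\sum_{i\le l\le j}2^{-(j-i)/2}\le12$ for each $l$. Therefore
\begin{equation}\label{eq:scales}
\sum_{j<J}\bar n_j\lesssim\gamma M\bCu+\gamma'J.
\end{equation}

For a query $x_t^m$ with $t\in\cT_j$, let $\cG$ be generated by $\cH_j$ and the observations of client $m$ up to the end of $\cT_j$. Conditional independence gives
\[
\E[\psi\mid\cG]=\nabla\log p_0(\theta)+\frac1s\sum_{i\le j}Z_i^m+\frac1s\sum_{m'\ne m}\mu_j^{m'}.
\]
The term of each client has mean zero given $\theta$, so it is orthogonal to the prior term. Terms of distinct clients are also orthogonal. Indeed, by conditional independence their expected inner product equals that of the two underlying Gaussian sums, which is zero. Hence $\cI\le ds^{-2}(t_0+2^{j+1}+2^j\bar n_j)$.

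If $2^j\ge t_0$, Lemma~\ref{lem:vt} now shows that the $M2^j$ queries in $\cT_j$ contribute at least a constant times $\frac{\sigma^2}\alpha M/(1+\bar n_j)$ to $\E[R(T)\1_\cE]$. When $T$ exceeds a constant, at least $J/2$ indices $j$ qualify. Jensen's inequality and~\eqref{eq:scales} yield
\begin{equation}\label{eq:main}
\E[R(T)\1_\cE]\gtrsim\frac{\sigma^2}\alpha\cdot\frac{M\log T}{1+\gamma'+\gamma M\bCu/\log T}.
\end{equation}
The constant here is absolute, and $\cE$ can be any event of probability at least $1/4$.

Together with~\eqref{eq:budget}, this gives $n\le C_1(1+\gamma'+\gamma M\bCu/\log T)$ for an absolute $C_1\ge1$. Take $A=12C_1$ in (iii), and $n_0\ge6C_1$. In all three cases we get $\gamma M\bCu\gtrsim n\log T$. Case (i) is the uplink bound in (b). Cases (ii) and (iii), with $M\le T$, give the two terms of the uplink bound in (c).

\smallskip\noindent\emph{Step 2: part (a).} Since $U_{ij}\le M$, inequality~\eqref{eq:main} holds for every algorithm with $\gamma'=M$ and no $\gamma$ term. So for a small absolute $c>0$ and $T$ above a constant, the event $R(T)\le c\frac{\sigma^2}\alpha\log T$ has probability less than $1/4$. The same is then true for some fixed $\theta$.

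Next, the first queries do not depend on $\theta$. If $\|\theta\|=r$, then $\|x-\theta\|^2+\|x+\theta\|^2\ge2r^2$ for all $x$. For one of $\pm\theta$, the first instant therefore costs at least $\alpha r^2M/2$ with probability at least $1/2$. The larger of the two bounds proves (a). For bounded $T$ the second suffices.

\smallskip\noindent\emph{Step 3: the content of the broadcasts.} Let $D_u$ be the broadcast at time $u$, and $|D_u|$ its length.

\begin{lemma}\label{lem:down}
Fix $t\le T$. Let $\mathsf w$ assign nonnegative weights of total at most one to the sequences $(D_1,\dots,D_t)$. The weights may depend on $\omega$. Under the regret hypothesis of the theorem, for a constant $C_2$,
\[
\E\log\frac1{\mathsf w(D_1,\dots,D_t)}\ge\frac{3d}{20}\Big(\frac12\log t-\frac{4\log T}n-C_2\Big).
\]
\end{lemma}

For a scheduled protocol, Kraft's inequality allows $\mathsf w=2^{-\sum_u|D_u|}$ on the admissible sequences. Taking $t=T$ and $n_0$ large gives $\bCd\gtrsim d\log T$. This finishes (b).

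For an arbitrary protocol take $\mathsf w=\prod_{u\le t}(1-2\lambda_u)\lambda_u^{|D_u|}$ with $\lambda_u=1/(4u^2)$. Each factor is a probability distribution on binary strings, and
\[
\log(1/\mathsf w)\le2+2\sum_{u\le t}|D_u|\log(2u).
\]
Let $i_0=\lceil C_3J/n\rceil$ for a large constant $C_3$. Since $n\le\log T$, we have $i_0\lesssim J/n$, and the lemma gives
\[
\sum_{u\le2^i}\E|D_u|\log(2u)\gtrsim di\qquad(i_0\le i\le J).
\]
Divide by $i^2$ and sum over $i$. Because $\sum_{i\ge\max\{1,\log_2u\}}i^{-2}\lesssim1/\log(2u)$, we obtain $\bCd\gtrsim d\log(J/i_0)\gtrsim d\log n$ when $n_0$ is large.

\smallskip\noindent\emph{Step 4: the number of broadcasts.} It remains to prove $\bCd\gtrsim\log T/\log(2K)$. Let $A$ be a large absolute constant, take $n_0\ge A$, and put $\rho=\lceil3A^2K^2\rceil+1$. If $\log T<4\log\rho$, the claim follows from Step~3. Otherwise, at least $\log T/(4\log\rho)$ of the disjoint intervals $(t,\rho t]$ with $t=t_0\rho^i$, $i\ge0$, lie within the horizon. Call an interval \emph{quiet} if it contains a nonempty broadcast with probability at most $1/4$.

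For $u$ in a quiet interval $(t,\rho t]$, let $\hat x_u^m$ be the query client $m$ would make if all broadcasts after time $t$ were empty. (Query rules are extended arbitrarily to histories that cannot occur.) It depends only on $\omega$ and a fixed set of at most $Mt+u$ observations. With $\cG$ generated by these and $\theta$, we have $\cI\le2d(Mt+u)/s^2$.

The event that $\cE$ holds and the interval has no nonempty broadcast has probability at least $1/4$. On it, $x_u^m=\hat x_u^m$. By Lemma~\ref{lem:vt}, the interval contributes to $\E[R(T)\1_\cE]$ at least an absolute constant times $\sigma^2/\alpha$ times
\[
\sum_{t<u\le\rho t}\frac M{Mt+u}\ge M\log\Big(1+\frac{\rho-1}{3M}\Big)\ge Kn\log\Big(1+\frac{A^2K}n\Big)\ge KA\log(1+AK).
\]
The last step uses $n\ge A$ and the monotonicity of $x\log(1+A^2K/x)$. Also $\log(1+AK)\gtrsim\log\rho$ with an absolute constant. By~\eqref{eq:budget}, there are $\cO(\log T/(A\log\rho))$ quiet intervals. For large $A$, at least half of the intervals are thus not quiet, and each of those costs at least $1/4$ bit in expectation. Hence $\bCd\gtrsim\log T/\log\rho\gtrsim\log T/\log(2K)$.
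\end{proof}

Combining the three theorems gives the table.

\begin{corollary}
Fix $\alpha,\beta,\sigma,G,r$ and a sufficiently large constant $\Lambda$. Suppose that $n_*=\min\{M,\log T\}$ exceeds a constant depending on these. Among algorithms with $\E R(T)\le\Lambda(M+\log T)$ on every instance, the least worst-case expected costs have the orders in Table~\ref{tab}, the last row holding for $T\ge(2F)^{8M}$. In each row, one algorithm attains both orders.
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorems~\ref{thm:regret} and~\ref{thm:comm} with $n=\lceil n_*\rceil$. In the last row $n=M$ and $h_*=0$. For the lower bounds, Markov's inequality gives $R(T)\le4\Lambda M\log T/n_*$ with probability at least $1/2$. So Theorem~\ref{thm:lower} applies with $n=\sigma^2n_*/(4\alpha\Lambda)$. In the last row, $K=4\alpha\Lambda/\sigma^2$ is a constant.
\end{proof}

\section{Conclusion}

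We have determined the order in $d$, $M$ and $T$ of the communication needed for order-optimal cumulative regret, for scheduled protocols and, over long horizons, for all protocols. Several questions remain. For unscheduled protocols, the $\log T$ terms of our bounds differ by a factor $\log(2M/n)$ when $M\gg\log T$, and we have not shown that the short-horizon terms involving $h_*$ are necessary. We also do not know the optimal dependence of the cost on $\kappa$, or whether the same guarantees are possible without knowing $\alpha$.

\appendices

\section{Proofs of Helper Lemmas: Upper Bounds}

We use the following standard fact. If $\zeta$ is $\nu^2$-sub-Gaussian, then
\begin{equation}\label{eq:subg}
\E e^{\lambda\|\zeta\|^2/\nu^2}\le(1-2\lambda/d)^{-d/2}\le e^{2\lambda}\qquad(0\le\lambda\le d/4).
\end{equation}
To see it, write $e^{\lambda\|\zeta\|^2/\nu^2}=\E_ge^{\sqrt{2\lambda}\ip g\zeta/\nu}$ for a standard Gaussian $g$, and exchange the expectations. In particular, $\|\zeta\|^2/\nu^2\preceq(2,4/d)$.

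In round $k$ of epoch $j$, the error $\zeta_k=g_k-\nabla f(y_k)$ has three parts: the averaged observation noise, the averaged uplink rounding error, and the downlink rounding error. Conditioning successively, $\zeta_k$ is sub-Gaussian given the earlier rounds, with parameter
\[
\frac{\sigma^2}{n_jb_j}+\frac{\nu_j^2}4+\frac{\nu_j^2}4\le2\nu_j^2.
\]

Finally, $f(x)-f^*\ge\frac\alpha2\|x-x^*\|^2$ on $\cX$. Since $y_k$ and $v_k$ are convex combinations of $x_k$ and $z_k$,
\begin{equation}\label{eq:dist}
\|y_k-x^*\|^2\le\frac{2\Phi_k}\alpha,\qquad\|v_k-x^*\|^2\le\frac{2\Phi_k}\alpha,\qquad\|z_k-x_k\|^2\le\frac{4\Phi_k}\alpha.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:run}}

\emph{The query point.} Write $f-f^*=l+\varphi$, where $l(x)=\ip{\nabla f(x^*)}{x-x^*}$. Then $l\ge0$ on $\cX$. The update of $x_k$, or $z_0=x_0$ when $k=0$, gives $\tau l(z_k)\le l(x_k)$. Hence $l(y_k)\le2l(x_k)$.

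The function $\varphi$ is nonnegative and $\beta$-smooth on $\R^d$, so $\|\nabla\varphi\|^2\le2\beta\varphi$. Using $\beta\tau^2\le\alpha/2$ and~\eqref{eq:dist},
\[
\varphi(y_k)\le2\varphi(x_k)+\beta\|y_k-x_k\|^2\le2\varphi(x_k)+2\Phi_k.
\]
Adding the two bounds gives $f(y_k)-f^*\le4\Phi_k$.

\emph{One step.} Drop the index $k$ and mark index $k+1$ by a plus sign. The definitions give $x^+-y=\tau(z^+-v)$. Smoothness at $y$, followed by convexity and strong convexity, gives
\[
f(x^+)\le(1-\tau)f(x)+\tau\Big(f^*-\frac\alpha2\|y-x^*\|^2+\ip{g-\zeta}{z^+-x^*}\Big)+\frac\alpha4\|z^+-v\|^2.
\]
The optimality condition of the projection gives
\[
\tau\ip g{z^+-x^*}\le\frac\alpha2\big(\|v-x^*\|^2-\|z^+-x^*\|^2-\|z^+-v\|^2\big).
\]
We also have $\|v-x^*\|^2\le(1-\tau)\|z-x^*\|^2+\tau\|y-x^*\|^2$ and $-\tau\ip\zeta{z^+-v}\le\frac\alpha4\|z^+-v\|^2+\frac{\tau^2}\alpha\|\zeta\|^2$. Together these yield
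\[
\Phi^+\le(1-\tau)\Phi+\frac{\tau^2}\alpha\|\zeta\|^2-\tau\ip\zeta{v-x^*}.
\]

\emph{Exponential moments.} Divide by $\bar\varepsilon=2^{-(k+1)/N}\varepsilon_0\ge\varepsilon_j/2$. Since $(1-\tau)2^{\tau/2}\le1-\tau/2$,
\[
u_{k+1}\le(1-\tau/2)u_k+X_1+X_2,\qquad X_1=\frac{2\tau\|\zeta\|^2}{\nu_j^2},\quad X_2=-\frac{\tau\ip\zeta{v-x^*}}{\bar\varepsilon}.
\]
Take $\lambda=d/64$, and let $\E_k$ denote expectation given the earlier rounds. By~\eqref{eq:subg}, $\E_ke^{2\lambda X_1}\le e^{16\lambda\tau}$. By~\eqref{eq:dist}, $\|v-x^*\|^2\le2\varepsilon_ju_k/\alpha$, so $\E_ke^{2\lambda X_2}\le e^{32\lambda^2\tau u_k/d}=e^{\lambda\tau u_k/2}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mgf}
\E_ke^{\lambda u_{k+1}}\le\exp\big(\lambda(1-\tau/4)u_k+8\lambda\tau\big).
\end{equation}

We have $\Phi_0\le2(f(x_0)-f^*)\le G^2/\alpha$, so $u_0\le1$. Induction with~\eqref{eq:mgf} and Jensen's inequality gives $\E e^{\lambda u_k}\le e^{32\lambda}$, which is the second claim.

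By~\eqref{eq:mgf}, the process $\exp\big(\lambda(u_k+\frac\tau4\sum_{i<k}u_i-8\tau k)\big)$ is a supermartingale. As $u_k\ge0$,
\[
\sum_{i<k}u_i\preceq\Big(32k+\frac4\tau,\ \frac{256}{\tau d}\Big).
\]
Taking $k=Nj$ gives the third claim. \qed

\subsection{Proof of Lemma~\ref{lem:msg}}

Let $\Delta_k=\nabla f(y_k)-g_{k-1}$. Then $\|\Delta_0\|\le G\le\nu_0$. For $k\ge1$ in epoch $j$, we have $\Delta_k=\nabla f(y_k)-\nabla f(y_{k-1})-\zeta_{k-1}$. Smoothness and~\eqref{eq:dist} give
\[
\frac{\|\Delta_k\|^2}{\nu_j^2}\lesssim\kappa^2(u_k+u_{k-1})+\frac{\|\zeta_{k-1}\|^2}{\nu_j^2},
\]
where $\zeta_{k-1}$ is $4\nu_j^2$-sub-Gaussian.

A client quantizes $\Delta_k$ plus an $n_j\nu_j^2$-sub-Gaussian vector, at resolution $\sqrt{n_j}\nu_j$. The server quantizes a vector within distance $\nu_j$ of $q_k=\Delta_k+\zeta_k$, at resolution $\nu_j$. In either case, Lemma~\ref{lem:run} and~\eqref{eq:subg} show that the input $y$ and the resolution $\eta$ satisfy $\|y\|^2/\eta^2\le\kappa^2V$ for some $V\ge1$ with $V\preceq\cO(1,1/d)$. The claim follows from~\eqref{eq:len}. \qed

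\section{Proofs of Helper Lemmas: Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:vt}}

For $\eta>0$ let $\phi(v)=v/\sqrt{\eta^2+\|v\|^2}$. Then $\|\phi\|\le1$ and
\[
\operatorname{div}\phi(v)\ge\frac{d\eta^2}{(\eta^2+\|v\|^2)^{3/2}}\ge\frac d{3\eta}\1\{\|v\|\le\eta\}.
\]
The score $\psi$ is the gradient in $\theta$ of the log of the joint density of $\theta$ and the observations. This density vanishes on the boundary of the cube. Integration by parts in $\theta$, with the observations and $\omega$ fixed, gives
\[
\E\operatorname{div}\phi(\hat x-\theta)=\E\ip{\phi(\hat x-\theta)}\psi=\E\ip{\phi(\hat x-\theta)}{\E[\psi\mid\cG]}\le\sqrt\cI.
\]
With $\eta=d/(24\sqrt\cI)$ we get $\Pr(\|\hat x-\theta\|\le\eta)\le1/8$. Hence $\E[\|\hat x-\theta\|^2\1_\cE]\ge\eta^2/8$. \qed

\subsection{Proof of Lemma~\ref{lem:up}}

Fix $\theta$ and $\omega$. The bounds are linear, so we may average over them at the end.

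Given a transcript of positive probability, let $\mathcal A_t^m$ be the set of observation sequences for which client $m$, on receiving the broadcasts of that transcript, produces its uploads up to time $t$. This set constrains only the first $t$ observations. The transcript up to time $t$ occurs exactly on the product set $\prod_m\mathcal A_t^m$, which proves conditional independence.

It also follows that $p_t^m=\Pr(\mathcal A_t^m)/\Pr(\mathcal A_{t-1}^m)$ is the conditional probability of the upload of client $m$ at time $t$, given the earlier messages. Put
\[
\Gamma^m=\sum_{t\in\cT_i\cup\dots\cup\cT_j}\log(1/p_t^m).
\]
Conditionally on $\mathcal A^m_{2^i-1}$, the vector $Z_i^m$ is still $\mathcal N(0,2^iI)$. Its law given $\cH_j$ results from further conditioning on an event of probability $e^{-\Gamma^m}$. By Jensen's inequality, $\ip c{\mu_{ij}^m}\le\Gamma^m+2^{i-1}\|c\|^2$ for all $c\in\R^d$. Taking $c=2^{-i}\mu_{ij}^m$,
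\begin{equation}\label{eq:cent}
\|\mu_{ij}^m\|^2\le2^{i+1}\Gamma^m.
\end{equation}
Note that $\E\Gamma^m$ is a sum of conditional entropies of uploads.

(i) The entropy of a string from a prefix-free set is at most its expected length. So $\sum_m\E\Gamma^m\le B_{ij}$, and~\eqref{eq:cent} gives the claim.

(ii) Apply Gibbs' inequality with the distribution that gives a string of length $\ell$ probability $(1-2\lambda)\lambda^\ell$, where $\lambda=1/(4MT)$. The entropy of any upload is then at most $\log(4MT)$ times its expected length, plus $1/(MT)$. So $\sum_m\E\Gamma^m\le B_{ij}\log(4MT)+1$, and~\eqref{eq:cent} again gives the claim.

(iii) Let $\mathcal S_m$ be the event that client $m$ sends a nonempty string during $\cT_i\cup\dots\cup\cT_j$. Then $\sum_m\Pr(\mathcal S_m)\le B_{ij}$. Let $\pi_t$ be the conditional probability that it sends one at time $t$, given the earlier messages. Let $\chi_t$ indicate that it has been silent at times $2^i,\dots,t-1$. Since $(1-\pi)\log\frac1{1-\pi}\le\pi$,
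\[
\E[\Gamma^m\1_{\mathcal S_m^c}]\le\sum_t\E\Big[\chi_t(1-\pi_t)\log\frac1{1-\pi_t}\Big]\le\sum_t\E[\chi_t\pi_t]=\Pr(\mathcal S_m).
\]
By~\eqref{eq:cent}, the event $\mathcal S_m^c$ contributes at most $2\Pr(\mathcal S_m)$ to the $m$th term of $U_{ij}$.

Next put $X=\|Z_i^m\|^2/(d2^i)$, so that $\E e^{X/4}\le\sqrt2$. As $\mathcal S_m\in\cH_j$, Jensen's inequality bounds the contribution of $\mathcal S_m$ by
\[
\E[X\1_{\mathcal S_m}]\le x\Pr(\mathcal S_m)+\E(X-x)_+\le x\Pr(\mathcal S_m)+3e^{-x/4}
\]
for every $x\ge0$. Take $x=4\log(AK)$ and sum over $m$. \qed

\subsection{Proof of Lemma~\ref{lem:down}}

On $\cE$, at least half of the clients have individual regret at most $2\sigma^2\log T/(\alpha n)$. Some fixed client therefore has this property with probability at least $1/4$. Write $Y=(Y_1,\dots,Y_t)$ for its observations and $x_u$ for its queries. With probability at least $1/4$,
\begin{equation}\label{eq:xi}
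\Xi:=s^{-2}\sum_{u\le t}\|x_u-\theta\|^2\le\frac{4d\log T}n.
\end{equation}

Let $P_\theta$ be the density of $Y$ given $\theta$. For fixed $\omega$ and a fixed broadcast sequence $D$, the client's query at time $u$ is a function $x_u(y,D)$ of $y_1,\dots,y_{u-1}$. So the product of the $\mathcal N(x_u(y,D),s^2I)$ densities at $y_u$ is a probability density $P_D(y)$. The mixture $\bar P=\sum_D\mathsf w(D)P_D$ has total mass at most one and does not depend on $\theta$.

Keeping only the term of the realized sequence $D$ gives
\[
\log\frac{P_\theta(Y)}{\bar P(Y)}\le\log\frac1{\mathsf w(D)}+\frac\Xi2+H,\qquad H=s^{-2}\sum_{u\le t}\ip{Y_u-\theta}{\theta-x_u}.
\]
Each query is chosen before its noise is drawn, so $\E e^{H-\Xi/2}=1$. With probability at least $19/20$, therefore,
\begin{equation}\label{eq:codeup}
\log\frac{P_\theta(Y)}{\bar P(Y)}\le\log\frac1{\mathsf w(D)}+\Xi+\log20.
\end{equation}

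For the reverse direction, let $\bar Y$ be the sample mean and $\eta^2=40ds^2/t$. By Markov's inequality, $\|\bar Y-\theta\|\le\eta$ with probability at least $39/40$. Since $p_0\le a^{-d}$, any ball of radius $\eta$ has prior mass at most $a^{-d}(2\pi e\eta^2/d)^{d/2}\le(40t_0/t)^{d/2}$. Integrating first over $\theta$ and then over $y$, we get for every real $x$
\[
\Pr\big(P_\theta(Y)\le e^x\bar P(Y),\ \|\bar Y-\theta\|\le\eta\big)\le e^x(40t_0/t)^{d/2}.
\]
Thus, with probability at least $19/20$,
\begin{equation}\label{eq:codelow}
\log\frac{P_\theta(Y)}{\bar P(Y)}\ge\frac d2\log\frac t{40t_0}-\log40.
\end{equation}

The events~\eqref{eq:xi}, \eqref{eq:codeup} and~\eqref{eq:codelow} hold together with probability at least $3/20$. On their intersection,
\[
\log\frac1{\mathsf w(D)}\ge\frac d2\log\frac t{40t_0}-\frac{4d\log T}n-\log800.
\]
The left side is always nonnegative, so taking expectations proves the lemma. \qed

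\end{document}
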